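# A sharp trade-off between message size and steady-state error for smooth network-independent saddle point methods

Claude

*Autonomous unpublished manuscript*

**Abstract—** Gradient tracking removes the steady-state error caused by heterogeneous data in distributed saddle point problems, provided the step-sizes are tuned to the network. We ask what is achievable when one method must serve every weight-balanced, strongly connected digraph. We consider time-invariant methods with finite memory and differentiable, possibly nonlinear, updates. They communicate by weighted averaging, stay at rest when started at the solution, and obey an error bound proportional to the initial gradients. For quadratic costs with unit curvature and $p\times p$ coupling matrices of norm at most $\kappa$, let $q=(\sqrt{1+\kappa^2}-1)/\kappa$. If a node sends $m<p^2$ numbers per iteration, and its message at rest is continuous in its matrix, then the worst-case relative steady-state error is at least $\frac12q^{1+m/(p-\sqrt m)}$. A pipelined form of gradient tracking achieves $2q^{m/p-3}$, so the exponent is asymptotically sharp for $m=o(p^2)$. Zero error requires $p^2$ numbers, and $p^2+2p$ suffice. For a class of well-conditioned nonquadratic costs, the best error of such methods with a first-order oracle is $e^{-\Theta(m/p)}$, even when the coupling matrix is known to all nodes.

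**Index Terms—** Saddle point problems, gradient tracking, directed graphs, steady-state error, lower bounds

## I. Introduction and Related Work

Regression, constrained optimization and zero-sum games all lead to problems of the form $\min_x\max_yF(x,y)$. In a network, $F$ is an average of private costs and each node talks only to its neighbors. Distributed gradient methods [3] with a constant step-size then settle at a distance from the solution, because the local and global gradients differ. Gradient tracking [4], [5], which builds on dynamic average consensus [6], removes this error.

For bilinearly coupled costs over weight-balanced digraphs, Qureshi and Khan proposed **GT-SGDA** [1] and its deterministic counterpart [2]. These methods take sufficiently small step-sizes, and they average the entire coupling matrices at every iteration. For quadratic costs, the matrix exchange can be dropped if the step-sizes are small enough for the given network [2, Theorem 4]. The dynamics of [7] for zero-sum games on digraphs are also tuned with Laplacian eigenvalues. In contrast, local degree information suffices for convex minimization over balanced digraphs [8]. Over undirected graphs, min-max problems can be solved without knowing the spectral gap [9].

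Several limitations are known. Qu and Li [10] exclude linear convergence for a restricted class of consensus-plus-gradient updates. Tegling, Bamieh and Sandberg [11], the closest work in spirit, show that second-order consensus with fixed gains loses stability on long directed rings. Lower bounds such as [12], [13] count communication rounds, so they do not restrict the limit of an unbounded run. Linearization is used in [14] to bound the speed of smooth averaging rules. The dimension of a message space is a classical measure of information in economics [15], [16].

In this paper, we determine how the steady-state error depends on the message size for smooth, time-invariant methods that know nothing about the network. Under the assumptions of Section II, the contributions are:

(i) For quadratic costs in high dimension, relative error $\eta$ requires, and is achieved with, about $\log(1/\eta)/\log(1/q)\approx\kappa\log(1/\eta)$ vectors in every message. A single message must be as long as an entire run of the centralized Chebyshev method.

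(ii) Zero error on these costs requires messages as large as the coupling matrix.

(iii) For nonquadratic costs and first-order oracles, the best error decays exponentially in the message size and no faster, even with a common coupling matrix.

Section II gives the model and Section III three points of comparison. Section IV develops the algorithm. Section V states and proves the main results, Section VI evaluates them on an example, and Section VII concludes.

**Basic notation:** Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. We write $\rho(\cdot)$ for the spectral radius, $U^*$ for the conjugate transpose, and $\mathrm i$ for the imaginary unit. A bar denotes an average over the nodes.

## II. Problem Formulation

A network of $n$ nodes solves

$$\mathbf P:\quad\min_{x\in\mathbb R^p}\max_{y\in\mathbb R^p}F(x,y):=\frac1n\sum_{i=1}^nf_i(x,y),\qquad f_i(x,y)=g_i(x)+\langle y,P_ix\rangle-h_i(y).$$

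With $z=(x,y)$, write

$$(\nabla_xf_i,-\nabla_yf_i)(z)=T_i(z)-b_i,\qquad T_i(0)=0.$$

We call $T_i$ the *type* of node $i$. The vectors $b_i\in\mathbb R^{2p}$ are arbitrary, and $R:=\max_i\|b_i\|$ is the size of the local gradients at the initial guess $z=0$. We study two classes.

- $\mathbf Q_\kappa$, for $\kappa>0$: the Hessians of $g_i$ and $h_i$ equal $I$, and $\|P_i\|\le\kappa$. Thus $T_i$ is the matrix $\begin{bmatrix}I&P_i^\top\\-P_i&I\end{bmatrix}$.
- $\mathbf N$: $P_i=I$, and $g_i,h_i$ are $C^\infty$ with Hessians between $I$ and $3I$.

In both classes $\bar T$ is $1$-strongly monotone. Hence there is a unique saddle point $z^*$, and $\|z^*\|\le R$.

**Assumption 1.** *A network is any nonnegative, primitive, doubly stochastic matrix $W=\{w_{il}\}$, of any size.*

We put $W^\infty:=\lim_kW^k$ and $\lambda:=\rho(W-W^\infty)<1$.

**Assumption 2.** *Node $i$ has a finite-dimensional state, initialized as $s_i^0=\iota(b_i)$. Iteration $k$ consists of $\tau$ exchanges. In exchange $j$, the node sends $v_{i,j}$ and receives $u_{i,j}$, where*

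$$v_{i,j}=\psi_j(s_i^k,u_{i,1},\dots,u_{i,j-1})\in\mathbb R^{m_j},\qquad u_{i,j}=\sum_lw_{il}v_{l,j}.$$

*Its next state is $s_i^{k+1}=\Phi(s_i^k,u_{i,1},\dots,u_{i,\tau})$ and its estimate is $z_i^k=\chi(s_i^k)$. The maps $\iota,\psi_j,\Phi,\chi$ are differentiable. They and the state dimension may depend arbitrarily on the node's type, but on nothing else. The numbers $\tau$ and $m_j$ are fixed, and $m:=\sum_jm_j$ is the message size.*

**Assumption 3.** *A single node with $b_i=0$ stays in its initial state. We call what it sends in one iteration its resting message $v^\circ\in\mathbb R^m$. On $\mathbf Q_\kappa$, $v^\circ$ is continuous in $P_i$. On $\mathbf N$, $v^\circ$ is computed deterministically from finitely many adaptively chosen evaluations of $\nabla g_i$ and $\nabla h_i$.*

A method has *steady-state error at most $\eta$* on a class if, for every network and every assignment of types from the class, there is a sequence $\epsilon_k\to0$ such that

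$$\max_i\|z_i^k-z^*\|\le(\eta+\epsilon_k)R\qquad\text{for all }k\text{ and all }b_1,\dots,b_n.\tag{1}$$

The sequence $\epsilon_k$ may depend on the network and the types, and may decay arbitrarily slowly. Let $\eta^*(m)$ be the infimum of such $\eta$ over all methods with message size at most $m$.

Assumptions 2 and 3 cover **GT-SGDA** with exact gradients, started at the origin. They allow momentum, several exchanges per iteration, local steps, and continuous sketches of $P_i$. They exclude step-sizes driven by a clock, nondifferentiable adaptation, node identifiers, and knowledge of $n$ or $\lambda$. The lower bounds make no claim about such methods. Restricting to networks with $w_{ii}\ge1/2$ changes nothing, because a node can simulate $(I+W)/2$ on its own.

## III. Motivation

### A. Regression

The class $\mathbf Q_\kappa$ is the saddle point form of ridge regression. It also embeds in the setting of [1], where the $x$-part need only be convex and the coupling matrices have full column rank. To see this, write $\frac12\|x\|^2=\max_{y'}\{\langle y',x\rangle-\frac12\|y'\|^2\}$, which stacks $I$ on top of $P_i$. The lower bound for $\mathbf Q_\kappa$ therefore holds for these stacked problems too.

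### B. Undirected networks and minimization

When either the network or the problem is symmetric, sending the current estimate is enough. The following is a discrete-time zero-gradient-sum iteration [17], included for comparison.

**Proposition 1.** *Let the types be matrices with $T_i+T_i^\top\succeq2I$. If $W$ is symmetric, or if every $T_i$ is symmetric, then*

$$z_i^0=T_i^{-1}b_i,\qquad z_i^{k+1}=z_i^k-\tfrac12T_i^{-1}\Big(z_i^k-\sum_lw_{il}z_l^k\Big)$$

*converges linearly to $z^*$.*

*Proof.* Stack the errors $z_i^k-z^*$ into $e$. Let $T=\operatorname{diag}(T_i)$ and $\mathcal L=(I-W)\otimes I$. Then $e^+=e-\frac12T^{-1}\mathcal Le$. The error stays in the subspace $\sum_iT_ie_i=0$, on which $\mathcal L$ is injective.

If $W$ is symmetric, then $0\preceq\mathcal L\preceq2I$, and $\langle e,\mathcal Le\rangle$ decreases by at least $\frac12\|T^{-1}\mathcal Le\|^2$. If $T$ is symmetric, then $\langle e,Te\rangle$ decreases by at least $\frac14\|\mathcal Le\|^2$, because $\|W\|\le1$ gives $2\langle e,\mathcal Le\rangle\ge\|\mathcal Le\|^2$. In each case, the quadratic form and its decrement are positive definite on the subspace. ∎

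### C. Sending the matrix

On $\mathbf Q_\kappa$, the nodes can run plain consensus on $(P_i,b_i)$ and output the saddle point defined by their current estimates. This method satisfies Assumptions 2 and 3, has $m=p^2+2p$, and satisfies (1) with $\eta=0$. The question is what shorter messages can achieve.

## IV. Algorithm development

Gradient tracking feeds each tracker back into the point at which its own input is evaluated. We remove this feedback by giving every step of a finite centralized computation its own tracker [6].

On $\mathbf Q_\kappa$, we use $S$ steps of the Chebyshev method [18]:

$$x_0=0,\qquad y_t=\nabla_yF(x_t,0),\qquad x_{t+1}=x_t-\alpha_t\nabla_xF(x_t,y_t).\tag{2}$$

Here $1/\alpha_0,\dots,1/\alpha_{S-1}$ are the Chebyshev nodes of $[1,1+\kappa^2]$. Computing $(x_S,y_S)$ takes $d=2S+1$ network averages of vectors in $\mathbb R^p$. On $\mathbf N$, we use $d$ steps of gradient descent ascent, each of which takes one average in $\mathbb R^{2p}$:

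$$z_0=0,\qquad z_{t+1}=z_t-\tfrac1{16}\big(\bar T(z_t)-\bar b\big).\tag{3}$$

Both computations have the form

$$r_j^*=\frac1n\sum_i\phi_{i,j}(r_1^*,\dots,r_{j-1}^*),\qquad j=1,\dots,d.$$

Each $\phi_{i,j}$ consists of partial gradients of $f_i$ at a linear function of its arguments. The result is a linear function $\Psi(r_1^*,\dots,r_d^*)$.

**Algorithm 1** Pipelined gradient tracking at node $i$

> Set $e_{i,j}^0=0$ for $j=1,\dots,d$. For $k=0,1,2,\dots$:
>
> 1. For $j=1,\dots,d$ in order, set $r_{i,j}^k=e_{i,j}^k+\phi_{i,j}(r_{i,1}^k,\dots,r_{i,j-1}^k)$.
> 2. Output $z_i^k=\Psi(r_{i,1}^k,\dots,r_{i,d}^k)$.
> 3. Send all $r_{i,j}^k$, and set $e_{i,j}^{k+1}=e_{i,j}^k-r_{i,j}^k+\sum_lw_{il}r_{l,j}^k$.

The state consists of $b_i$ and the $e_{i,j}$. There is one exchange per iteration and the resting message is zero, so Assumptions 2 and 3 hold.

## V. Main results and convergence analysis

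**Theorem 1.** *Consider Problem $\mathbf P$ on $\mathbf Q_\kappa$ under Assumptions 1–3, and let $q=(\sqrt{1+\kappa^2}-1)/\kappa$.*

*(i) If $m<p^2$, then*

$$\eta^*(m)\ge\tfrac12\,q^{\,1+m/(p-\lfloor\sqrt m\rfloor)}.$$

*(ii) If $d$ is odd, then Algorithm 1 with (2) has message size $dp$ and steady-state error at most $2q^{d-1}$. Consequently, $\eta^*(m)\le2q^{m/p-3}$ for all $m$.*

*(iii) If $m\ge p^2+2p$, then $\eta^*(m)=0$.*

For fixed odd $d$ and $m=dp$, the ratio of the bounds in (ii) and (i) tends to $4/q^2$ as $p\to\infty$. Note also that $\log(1/q)=\operatorname{arcsinh}(1/\kappa)\le1/\kappa$.

**Theorem 2.** *Consider Problem $\mathbf P$ on $\mathbf N$ under Assumptions 1–3. There are absolute constants $c_1,c_2>0$ such that, for all $m$ and $p$,*

$$c_1e^{-c_2m/p}\le\eta^*(m)\le(15/16)^{\frac12\lfloor m/(2p)\rfloor}.$$

Lemma 1 gives the upper bounds. For the lower bounds, we linearize at two types that have the same resting message. Boundedness on directed networks yields a common norm for their transfer matrices (Lemma 3). This norm forces the steady state on two weakly linked clusters to be a rational function of the mixture of types, with at most $m$ poles, all real (Lemmas 4 and 5). The true solution has nonreal poles, and such a function cannot approximate it well.

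### A. Convergence of Algorithm 1

**Lemma 1.** *Suppose that every evaluation of $\phi_{i,j}$ has an error with second moment at most $\sigma^2$, where $\sigma=0$ is allowed. For every $\lambda'\in(\lambda,1)$ there is a constant $C$, independent of $k$, $\sigma$ and the $b_i$, such that*

$$\big(\mathbb E\|z_i^k-\Psi(r^*)\|^2\big)^{1/2}\le C\big(\lambda'^kR+\sigma\big).$$

*Proof.* Fix a stage $j$ and stack its variables over the nodes. Let $\phi^k$ be the values evaluated at time $k$, and let $\phi^*$ be the exact values at $r^*$. Put $e^*=(W^\infty-I)\phi^*$. Since $W^\infty e^k=0$ for all $k$,

$$e^{k+1}-e^*=(W-W^\infty)(e^k-e^*)+(W-I)(\phi^k-\phi^*),$$

$$r^k-W^\infty\phi^*=(e^k-e^*)+(\phi^k-\phi^*).$$

Every block of $W^\infty\phi^*$ equals $r_j^*$. The gradients are Lipschitz, so $\|\phi^*\|=O(R)$. If the earlier stages have root-mean-square error $O(\lambda'^kR+\sigma)$, then so does $\phi^k-\phi^*$. As $\rho(W-W^\infty)<\lambda'$, the two identities give the same bound for stage $j$. Induction on $j$ and linearity of $\Psi$ finish the proof. ∎

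Thus Algorithm 1 converges at the consensus rate of the network, and gradient noise adds an error ball of radius $O(\sigma)$.

### B. Linearization at two types

From here through Lemma 5, fix a method with steady-state error at most $\eta$. Fix also two types $a\in\{0,1\}$ with the same resting message, and let $J_a$ be their Jacobians at $z=0$.

On any network with these types and all $b_i=0$, every node receives its own resting message and stays at rest. Differentiate the trajectory with respect to the $b_i$ at this point. Each node becomes a finite-dimensional linear time-invariant system. For generating functions such as $\hat v=\sum_kv^k\zeta^k$, a node of type $a$ obeys

$$\hat v_i=\mathcal G_a\hat u_i+\mathcal E_ab_i,\qquad\hat z_i=\mathcal H_a\hat u_i+\mathcal F_ab_i,\qquad\hat u_i=\sum_lw_{il}\hat v_l.\tag{4}$$

The four matrices are rational in $\zeta$ and analytic at $0$. The $m\times m$ matrix $\mathcal G_a(0)$ is strictly block lower triangular, with $\tau$ blocks. For a word $\omega=a_1\cdots a_l$, put $\mathcal G_\omega=\mathcal G_{a_1}\cdots\mathcal G_{a_l}$. The empty word gives $I$.

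The derivative of $z^*$ is $\bar J^{-1}\bar b$. Scaling the $b_i$ to zero in (1), with $k$ fixed, shows that the linear system satisfies (1) with this target. This has two consequences.

- **(B)** Its outputs are bounded, so $\hat z_i$ has no pole in the open unit disc.
- **(A)** If all $b_i=b$ and $\hat z_i=\hat Z_ib$, then $Z_i:=\lim_{\zeta\to1}(1-\zeta)\hat Z_i(\zeta)$ exists and $\|Z_i-\bar J^{-1}\|\le\eta$.

For (A), note that $\|(1-\zeta)\hat Z_i-\bar J^{-1}\|\le\eta+(1-\zeta)\sum_k\epsilon_k\zeta^k$ for $0<\zeta<1$, and that $\hat Z_i$ is rational.

We need the following form of the Berger–Wang and Rota–Strang theorems.

**Lemma 2** ([19], [20]). *Let $A_0,A_1$ be complex square matrices. Suppose that, for every $l\geq1$, every product of $l$ factors from $\{A_0,A_1\}$ has spectral radius at most $c^l$. Then for each $c'>c$ there is a vector norm in which both matrices have operator norm at most $c'$.*

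**Lemma 3.** *The matrices in (4) can be replaced by other rational matrices, with $\mathcal G_a$ of size at most $m$ and with the same outputs on every network, so that the following holds. For all but finitely many $\zeta$ with $|\zeta|<1$, there is a norm in which both $\mathcal G_0(\zeta)$ and $\mathcal G_1(\zeta)$ have operator norm at most $|\zeta|^{1/(2\tau)}$.*

*Proof. Step 1: reduction.* Over the field $\mathbb C(\zeta)$, let $\mathcal R$ be the span of the columns of all $\mathcal G_\omega\mathcal E_a$. Let $\mathcal R_0\subset\mathcal R$ be the subspace annihilated by all $\mathcal H_a\mathcal G_\omega$. Both are invariant under $\mathcal G_0$ and $\mathcal G_1$.

The matrix of the network equations for $\hat v$ has determinant $1$ at $\zeta=0$. It is therefore invertible over the field, and it preserves $\mathcal R^n$ and $\mathcal R_0^n$. We may thus pass to $\mathcal R/\mathcal R_0$, with any basis, without changing the outputs. After this reduction, there are invertible matrices $\mathcal O$ and $\mathcal C$, made respectively of rows of the matrices $\mathcal H_a\mathcal G_\omega$ and of columns of the matrices $\mathcal G_\omega\mathcal E_a$.

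Before the reduction, every product of $\tau$ factors $\mathcal G_a$ vanishes at $\zeta=0$. The reduction only removes eigenvalues. Hence, for a word of length $l\ge1$,

$$\rho(\mathcal G_\omega(\zeta))=O(|\zeta|^{l/\tau})\qquad(\zeta\to0).\tag{5}$$

*Step 2: directed test networks.* Take $L+3$ chains of nodes. Of these, $L$ have type sequence $\omega$, one has $a\omega'$, one has $\omega''a'$, and one is a single node. Each node gives weight $1$ to the next node of its chain. The last node of each chain instead averages the first nodes of all the chains. This matrix is doubly stochastic and irreducible. It has a positive diagonal entry, so it is primitive.

Set $b_i=b$ at the last node of the chain $\omega''a'$, and $b_i=0$ elsewhere. By (4), the output at the first node of the chain $a\omega'$, multiplied by $L+3$, equals

$$\mathcal H_a\mathcal G_{\omega'}\Big(I-\frac{L\mathcal G_\omega+\mathcal X}{L+3}\Big)^{-1}\mathcal G_{\omega''}\mathcal E_{a'}b,$$

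where $\mathcal X$ does not depend on $L$. By (B), this function is analytic in the disc. As $L\to\infty$, it converges to $\mathcal H_a\mathcal G_{\omega'}(I-\mathcal G_\omega)^{-1}\mathcal G_{\omega''}\mathcal E_{a'}b$, locally uniformly outside a finite set. By the maximum principle, the limit has no pole in the disc. Hence $\mathcal O(I-\mathcal G_\omega)^{-1}\mathcal C$ has none.

Let $\Omega$ be the open disc with $0$ and the poles of $\mathcal G_0,\mathcal G_1,\mathcal O^{-1},\mathcal C^{-1}$ removed. We conclude that $I-\mathcal G_\omega(\zeta)$ is invertible for all $\zeta\in\Omega$ and all nonempty words $\omega$.

*Step 3: the norm.* Applying this to repetitions of $\omega$ shows that no eigenvalue of $\mathcal G_\omega(\zeta)$ is a root of unity. Suppose that $\det(\mu I-\mathcal G_\omega(\zeta))$ vanishes somewhere in $\Omega$ for some $|\mu|=1$. By (5), it does not vanish identically. By Hurwitz's theorem, it still has a zero in $\Omega$ when $\mu$ is replaced by a nearby root of unity, a contradiction. Since $\Omega$ is connected, (5) now gives $\rho(\mathcal G_\omega)<1$ on $\Omega$.

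Thus $\operatorname{tr}\mathcal G_\omega^{j\tau}$ extends analytically to the disc and is bounded by $m$. By (5), it vanishes to order at least $jl$ at $0$. Schwarz's lemma bounds it by $m|\zeta|^{jl}$. Since $\rho(A)=\limsup_j|\operatorname{tr}A^j|^{1/j}$, we get $\rho(\mathcal G_\omega(\zeta))\le|\zeta|^{l/\tau}$. Lemma 2 completes the proof. ∎

### C. Two weakly linked clusters

We now use the matrices of Lemma 3. Fix a rational $\theta\in(0,\frac12)$ and define

$$\mathcal M_0=(1-\theta)\mathcal G_0+\theta\mathcal G_1,\qquad\mathcal M_1=\theta\mathcal G_0+(1-\theta)\mathcal G_1,\qquad\mathcal M=\operatorname{diag}(\mathcal M_0,\mathcal M_1).$$

With $\delta=1-\zeta$ and $\xi=(\xi_0,\xi_1)$, let

$$\Lambda(\xi)=\begin{bmatrix}\xi_0I&-\xi_0I\\-\xi_1I&\xi_1I\end{bmatrix},\qquad\Delta(\delta,\xi)=\det\big(I-(I-\Lambda(\xi))\mathcal M(1-\delta)\big).$$

The function $\Delta$ is polynomial in $\xi$ and rational in $\delta$. Empty determinants equal $1$.

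**Lemma 4.** *There are an integer $0\le N\le m$ and Hermitian positive definite $N\times N$ matrices $K_0,K_1$ such that*

$$\Delta(\delta,\xi)=\delta^N\big(\Delta_*(\xi)+O(\delta)\big),$$

*and the lowest-degree homogeneous part of the polynomial $\Delta_*$ is a nonzero multiple of $\det(\xi_1K_0+\xi_0K_1)$.*

*Proof. Step 1: eigenvalues near $1$.* Consider $\mathcal M_0$, $\mathcal M_1$, or $(I-\Lambda(\xi))\mathcal M$ with $\xi\in[0,1]^2$. By Lemma 3, its spectral radius is at most $|\zeta|^{1/(2\tau)}$ on $\Omega$. For the last matrix, use the maximum of the norms of the two blocks. Its characteristic polynomial has bounded rational coefficients, which are therefore analytic at $\zeta=1$.

An eigenvalue that tends to $1$ has a Puiseux expansion $1-c\delta^\gamma+o(|\delta|^\gamma)$, with $c\ne0$ and rational $\gamma>0$. The spectral bound for real $\delta>0$ gives $\gamma\le1$. Every determination of the expansion is an eigenvalue, so

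$$\operatorname{Re}\big(ce^{\mathrm i\gamma(\varphi+2\pi j)}\big)\ge0\qquad\text{for }|\varphi|<\pi/2,\ j\in\mathbb Z.$$

If $\gamma<1$, these numbers sum to zero over a period in $j$. They would then vanish for all $\varphi$, which is impossible. Hence $\gamma=1$, and the inequality forces $c>0$. Every such eigenvalue is therefore

$$1-c\delta+o(|\delta|)\quad\text{with }c>0.\tag{6}$$

*Step 2: a limiting pair of contractions.* Let $\delta\to0$ along the sequence $\mathrm i/l+1/l^2$, $l\to\infty$. Then $1-\delta\in\Omega$ eventually, and $\delta/|\delta|\to\mathrm i$.

For each such $\delta$, Auerbach's lemma gives a basis in which the norm of Lemma 3 lies between the $\ell_\infty$ and $\ell_1$ norms. This change of basis affects neither eigenvalues nor $\Delta$. Along a subsequence, the norms converge to a norm, and the $\mathcal G_a$ converge to contractions $G_a$ for that norm.

Let $M_j$ be the limit of $\mathcal M_j$, and let $V_j$ be its space of fixed vectors. Since $M_j$ is a contraction, its Cesàro means converge to its spectral projector $E_j$ for the eigenvalue $1$. This projector is a contraction with range $V_j$.

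Let $\Pi_k=G_{a_1}\cdots G_{a_k}$, where the letters are independent and equal $1$ with probability $\theta$. The subspace

$$Y=\{v:\mathbb E\|\Pi_kv\|^2\to0\}$$

is invariant under $G_0$ and $G_1$, because both letters have positive probability. Since $M_0^k=\mathbb E\Pi_k$, we have $E_0Y=0$.

For $v\in V_0$, the sequence $\Pi_kv$ is a bounded martingale, so its increments tend to zero in mean square. Hence

$$G_av-v\in Y\qquad(v\in V_0,\ a=0,1).\tag{7}$$

It follows that $E_1v-v\in Y$, and so $E_0E_1v=v$. By symmetry, $E_1E_0$ is the identity on $V_1$. Thus $E_1:V_0\to V_1$ and $E_0:V_1\to V_0$ are mutually inverse isometries. Let $N$ be the common dimension of these spaces.

*Step 3: order of vanishing.* By (7), $(I-\Lambda(\xi))\operatorname{diag}(M_0,M_1)$ acts as $I-\Lambda(\xi)$ on $((V_0\oplus Y)/Y)^2$. It therefore has the eigenvalue $1$ with multiplicity at least $N$. By (6), $\Delta=O(\delta^N)$ for $\xi\in[0,1]^2$. The Laurent coefficients of $\Delta$ are polynomials in $\xi$, so this holds for all $\xi$.

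*Step 4: the matrices $K_j$.* Along the subsequence, let $E_j(\delta)\to E_j$ be the spectral projector of $\mathcal M_j$ for its eigenvalues near $1$. Put $X_j=(I-\mathcal M_j)E_j(\delta)$. By (6), $\rho(X_j)=O(|\delta|)$.

For $t\ge0$, the matrix $e^{-t(I-\mathcal M_j)}$ is an average of powers of a contraction. Hence $e^{-tX_j}$ is bounded uniformly in $t$ and $\delta$. If $\|X_j\|/|\delta|$ were unbounded, a limit of $X_j/\|X_j\|$ would be a nonzero nilpotent matrix $X$ with $e^{-tX}$ bounded for $t\geq0$. This is impossible. After passing to a further subsequence, $X_j/\delta\to K_j$.

The matrix $K_j$ vanishes on $\ker E_j$ and maps $V_j$ to itself. Its eigenvalues on $V_j$ are positive by (6). Moreover,

$$e^{-(t/|\delta|)(I-\mathcal M_j)}E_j(\delta)\to e^{-\mathrm itK_j}E_j,$$

so $e^{-\mathrm itK_j}$ is a contraction on $V_j$ for $t\ge0$. Its determinant has modulus one. It therefore maps the unit ball onto itself and is an isometry.

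Identify $V_1$ with $V_0$ by Step 2. The group of linear isometries of $V_0$ is compact, so it preserves some Hermitian inner product. In that inner product, $K_0$ and $K_1$ are both Hermitian, and hence positive definite.

*Step 5: the lowest-order terms.* Let $E(\delta)$, $E$, $K$ and $M$ denote the corresponding block-diagonal matrices. Multiply the matrix that defines $\Delta(\delta,\delta\xi)$ on the right by $\delta^{-1}E(\delta)+I-E(\delta)$, whose determinant is $\delta^{-2N}$. The product converges to

$$K+\Lambda(\xi)E+(I-M)(I-E).$$

This matrix preserves $\ker E$, where it equals $I-M$ and has a determinant $c_0\ne0$. Consequently, for every $\xi$,

$$\delta^{-2N}\Delta(\delta,\delta\xi)\to c_0\det\begin{bmatrix}K_0+\xi_0I&-\xi_0I\\-\xi_1I&K_1+\xi_1I\end{bmatrix}=c_0\det(K_0K_1+\xi_1K_0+\xi_0K_1).$$

The left side is rational in $\delta$, so its limit along the subsequence is its value at $0$.

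Write $\Delta=\sum_{j,e}\delta^jD_{j,e}(\xi)$, with $D_{j,e}$ homogeneous of degree $e$. Then $D_{j,e}=0$ for $j+e<2N$, and $\sum_{j+e=2N}D_{j,e}$ is the displayed limit. Comparing degrees gives $D_{N,e}=0$ for $e<N$, and $D_{N,N}=c_0\det(\xi_1K_0+\xi_0K_1)$. Together with Step 3, this proves the lemma. ∎

The next lemma combines this structure with the classical Blaschke product argument for rational approximation [21]. Put $t(w)=\frac12(w+1/w)$ and $B_c(w)=(w-c)/(1-\bar cw)$, where $\bar c$ is the complex conjugate of $c$.

**Lemma 5.** *Suppose that $J_aU=\nu_aU$ for $a=0,1$, where $U\in\mathbb C^{2p\times\ell}$ has orthonormal columns and $\nu_0\ne\nu_1$. Suppose also that $\nu(t):=\frac{1-t}2\nu_0+\frac{1+t}2\nu_1$ vanishes at a nonreal point $t(w_*)$, with $|w_*|<1$. Then*

$$\eta\ge\frac{4|w_*|^2}{|\nu_1-\nu_0|\,|1-w_*^2|\,(1-|w_*|^2)}\Big(\min_{c\in[-1,1]}|B_c(w_*)|\Big)^{m/\ell}.\tag{8}$$

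*Proof.* For rational $\xi\in(0,1)^2$, take two clusters whose sizes satisfy $n_0\xi_0=n_1\xi_1$. Let their fractions of type $1$ be $\theta$ and $1-\theta$. A node in cluster $j$ spreads weight $\xi_j$ evenly over the other cluster and weight $1-\xi_j$ evenly over its own. This $W$ is positive, symmetric and stochastic. For $\xi=\gamma(1+t,1-t)$, we have

$$\bar JU=\nu_\theta(t)U,\qquad\nu_\theta(t):=\nu((1-2\theta)t).$$

Take all $b_i=b$. Nodes in the same cluster receive the same input. By (4), a node of type $0$ in cluster $0$ has

$$\hat Z=\mathcal F_0+[\,\mathcal H_0\ \ 0\,]\big(I-(I-\Lambda)\mathcal M\big)^{-1}(I-\Lambda)\mathcal E,$$

where $\mathcal E$ stacks the two cluster averages of the $\mathcal E_a$. By the Schur complement formula,

$$\Delta(\delta,\xi)\det(\delta U^*\hat ZU-\mu I)$$

is a polynomial in $(\xi,\mu)$ with coefficients rational in $\delta$. Let $A_*(\xi,\mu)$ be its Laurent coefficient of $\delta^N$. By (A) and Lemma 4,

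$$\det(U^*ZU-\mu I)=A_*(\xi,\mu)/\Delta_*(\xi)\qquad\text{whenever }\Delta_*(\xi)\ne0.$$

Fix a rational $t\in(-1,1)$ and let $\gamma\to0$ through positive rationals. Then $\Delta_*=\gamma^N(D(t)+O(\gamma))$, where

$$D(t)=c_0\det\big((1-t)K_0+(1+t)K_1\big)=D(0)\prod_{j=1}^N(1-\beta_jt),\qquad\beta_j\in(-1,1).$$

By (A), the ratio $A_*/\Delta_*$ stays bounded. It therefore tends to $A(t,\mu)/D(t)$, where $A(t,\mu)$ is the part of $A_*$ of degree $N$ in $\xi$, evaluated at $(1+t,1-t)$. The polynomial $A$ has degree at most $N$ in $t$. Its leading term in $\mu$ is $D(t)(-\mu)^\ell$.

For $\mu=1/\nu_\theta(t)$, we have $U^*ZU-\mu I=U^*(Z-\bar J^{-1})U$. Hence (A) and continuity give

$$\big|A\big(t,1/\nu_\theta(t)\big)/D(t)\big|\le\eta^\ell\qquad(-1\le t\le1).\tag{9}$$

Write $\beta_j=2a_j/(1+a_j^2)$ with $a_j\in(-1,1)$, so that

$$(1+a_j^2)\,w\,\big(1-\beta_jt(w)\big)=(w-a_j)(1-a_jw).$$

Let $w_\theta$ be the zero of $\nu_\theta(t(w))$ in the unit disc. It is simple. Define

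$$\Gamma(w)=\frac{A\big(t(w),1/\nu_\theta(t(w))\big)}{D(t(w))}\,B_{w_\theta}(w)^\ell\prod_{j=1}^NB_{a_j}(w).$$

The quotient $\prod_jB_{a_j}(w)/D(t(w))$ is a constant multiple of $w^N/\prod_j(1-a_jw)^2$. Also, $w^NA(t(w),\mu)$ is a polynomial in $(w,\mu)$. Thus $\Gamma$ is analytic on the closed disc.

By (9), $|\Gamma|\le\eta^\ell$ on the unit circle, and hence at $w_\theta$. Only the leading term in $\mu$ contributes there, so

$$\eta^\ell\ge\left|\frac{B_{w_\theta}'(w_\theta)}{\nu_\theta'\,t'(w_\theta)}\right|^\ell\prod_{j=1}^N|B_{a_j}(w_\theta)|.$$

Here $|B_{w_\theta}'(w_\theta)|=1/(1-|w_\theta|^2)$, $|t'(w)|=|1-w^2|/(2|w|^2)$, and $\nu_\theta'=(1-2\theta)(\nu_1-\nu_0)/2$. Bound each of the $N\le m$ remaining factors below by $\min_{c\in[-1,1]}|B_c(w_\theta)|\le1$. Letting $\theta\to0$ gives (8). ∎

### D. Proofs of the theorems

*Proof of Theorem 1.* (i) We first find two distant matrices with the same resting message. This use of the Borsuk–Ulam theorem follows the theory of nonlinear widths [22].

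Put $\ell=p-\lfloor\sqrt m\rfloor\ge1$. The real $p\times p$ matrices of rank less than $\ell$ form an algebraic cone of codimension $(p-\ell+1)^2\ge m+1$. A generic subspace of dimension $m+1$ therefore meets this cone only at $0$. On the unit sphere of such a subspace, the $\ell$-th largest singular value is at least some $c>0$.

For $X$ on this sphere, define $P(X)$ by replacing each singular value $s$ of $X$ with $\kappa\min\{s/c,1\}$. The map $X\mapsto P(X)$ is continuous and odd. Each $P(X)$ has norm $\kappa$ and at least $\ell$ singular values equal to $\kappa$.

The Borsuk–Ulam theorem says that a continuous map from the $m$-sphere to $\mathbb R^m$ takes equal values at some pair of antipodal points. Applied to $X\mapsto v^\circ(P(X))$, it gives a matrix $P=P(X)$ with $v^\circ(-P)=v^\circ(P)$. Let $-P$ and $P$ define types $0$ and $1$.

Choose $\ell$ orthonormal singular pairs with $Px_j=\kappa y_j$ and $P^\top y_j=\kappa x_j$. Let $U$ have columns $(x_j,\mathrm iy_j)/\sqrt2$. Then $\nu_0=1-\mathrm i\kappa$ and $\nu_1=1+\mathrm i\kappa$, so $\nu(t)=1+\mathrm i\kappa t$.

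Since $\kappa(1-q^2)=2q$, we have $w_*=-\mathrm iq$. The prefactor in (8) equals $q/(1+q^2)\ge q/2$. For real $c$,

$$|B_c(-\mathrm iq)|^2=\frac{q^2+c^2}{1+q^2c^2}\ge q^2.$$

Lemma 5 gives $\eta\ge\frac12q^{1+m/\ell}$.

(ii) Let $Q=I+\bar P^\top\bar P$, whose spectrum lies in $[1,1+\kappa^2]$. In (2),

$$x_S-x^*=-\prod_{t<S}(I-\alpha_tQ)\,x^*,\qquad y_S-y^*=\bar P(x_S-x^*).$$

On this interval, the Chebyshev polynomial $\prod_{t<S}(1-\alpha_ts)$ has modulus at most

$$2\left(\frac{\sqrt{1+\kappa^2}-1}{\sqrt{1+\kappa^2}+1}\right)^S=2q^{2S}.$$

Hence $\|(x_S,y_S)-z^*\|=\|Q^{1/2}(x_S-x^*)\|\le2q^{2S}\|Q^{1/2}x^*\|$. The optimality equations give

$$\|Q^{1/2}x^*\|^2=\big\langle(x^*,-\bar Px^*),\bar b\big\rangle\le\|Q^{1/2}x^*\|\,R.$$

Lemma 1 with $\sigma=0$ now yields (1) with $\eta=2q^{2S}=2q^{d-1}$. For general $m\ge p$, take the largest odd $d\le m/p$. For $m<p$, the estimate $z=0$ has error at most $1$.

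(iii) This is the method of Section III-C. ∎

*Proof of Theorem 2.* The map $\bar T$ is $1$-strongly monotone and $4$-Lipschitz. Each step of (3) therefore contracts the distance to $z^*$ by $\sqrt{15/16}$. Lemma 1 with $d=\lfloor m/(2p)\rfloor$ gives the upper bound.

For the lower bound, fix a smooth function $\varphi:\mathbb R\to\mathbb R$ with $\varphi(t)=t/2$ near $0$ and $\varphi(t)=0$ for $t\ge1$. In type $0$, let both $g$ and $h$ be $\|\cdot\|^2$. In type $1$, let both be

$$\|\cdot\|^2+c\,\varepsilon^2\varphi\big(\|\cdot\|^2/\varepsilon^2\big).$$

For a small absolute constant $c>0$, both types belong to $\mathbf N$ for all $p$ and all $\varepsilon>0$. Their gradients agree at the origin and outside the ball of radius $\varepsilon$.

The resting message of type $0$ uses finitely many queries. Choose $\varepsilon$ smaller than the norm of every nonzero query point. Type $1$ then gives the same answers, so it has the same resting message.

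Apply Lemma 5 with $U=[\,I\ \ \mathrm iI\,]^\top/\sqrt2$, $\ell=p$, $\nu_0=2+\mathrm i$ and $\nu_1=2+c+\mathrm i$. Since $\operatorname{Im}\nu(t)=1$ for real $t$, the point $w_*$ is nonreal. The prefactor and the minimum in (8) are therefore positive absolute constants. ∎

## VI. Numerical Illustration

The following values are evaluations of Theorem 1 for $\kappa=10$ and $p=10^6$. They are not simulations.

| Message size $m$ | Lower bound on $\eta^*(m)$ | Upper bound on $\eta^*(m)$ |
|---|---|---|
| $4p$ | $0.30$ | $1$ (estimate $z=0$) |
| $25p$ | $0.036$ | $0.19$ |
| $75p$ | $2.3\times10^{-4}$ | $1.3\times10^{-3}$ |
| $p^2+2p$ | $0$ | $0$ |

The first row is the message size of gradient tracking without the matrix exchange. If only symmetric weights had to be served, $2p$ numbers would give zero error by Proposition 1.

## VII. Conclusion

We studied smooth, time-invariant saddle point methods that must work on every weight-balanced digraph without tuning. On high-dimensional quadratic costs, their best steady-state error decays at the Chebyshev rate in the number of vectors per message. Pipelined gradient tracking attains this rate, and zero error requires matrix-sized messages. On the nonquadratic class, first-order methods have error $e^{-\Theta(m/p)}$ even with a common coupling matrix. Our bounds do not determine the exact exponent when $m$ is comparable to $p^2$, or the exact threshold for zero error between $p^2$ and $p^2+2p$.

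## References

[1] M. I. Qureshi and U. A. Khan, "A distributed stochastic first-order method for strongly concave-convex saddle point problems," in *IEEE Conference on Decision and Control*, 2023.

[2] M. I. Qureshi and U. A. Khan, "Distributed saddle point problems for strongly concave-convex functions," arXiv:2202.05812.

[3] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Transactions on Automatic Control*, vol. 54, 2009.

[4] J. Xu, S. Zhu, Y. C. Soh, and L. Xie, "Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes," in *IEEE Conference on Decision and Control*, 2015.

[5] P. Di Lorenzo and G. Scutari, "NEXT: In-network nonconvex optimization," *IEEE Transactions on Signal and Information Processing over Networks*, vol. 2, 2016.

[6] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, 2010.

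[7] B. Gharesifard and J. Cortés, "Distributed convergence to Nash equilibria in two-network zero-sum games," arXiv:1204.0852.

[8] M. Li, G. Chesi, and Y. Hong, "Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs," arXiv:1905.03468.

[9] Y. Malitsky and M. K. Tam, "A first-order algorithm for decentralised min-max problems," arXiv:2308.11876.

[10] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," arXiv:1605.07112.

[11] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708.

[12] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900.

[13] R. Luo, A. Rodomanov, and S. U. Stich, "Efficient gradient methods for distributed saddle problems," arXiv:2605.18604.

[14] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941.

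[15] K. Mount and S. Reiter, "The informational size of message spaces," *Journal of Economic Theory*, vol. 8, 1974.

[16] D. G. Saari and C. P. Simon, "Effective price mechanisms," *Econometrica*, vol. 46, 1978.

[17] J. Lu and C. Y. Tang, "Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case," *IEEE Transactions on Automatic Control*, vol. 57, 2012.

[18] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed., SIAM, 2003.

[19] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra and its Applications*, vol. 166, 1992.

[20] G.-C. Rota and G. Strang, "A note on the joint spectral radius," *Indagationes Mathematicae*, vol. 22, 1960.

[21] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, American Mathematical Society, 1935.

[22] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Mathematica*, vol. 63, 1989.
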